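\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\BB}{\overline{\mathbb B}}
\newcommand{\gph}{\operatorname{graph}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title[Path lifting and nonlinear openness]{Path lifting and nonlinear openness for definable set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a closed definable set-valued mapping which satisfies a second-order weakening of the Mordukhovich criterion locally lifts all continuous paths. A path of diameter $\delta$ has a continuous lift of diameter $O(\delta^{1/2})$ with prescribed initial point. For each $\alpha<1/4$, Lipschitz paths have $\alpha$-H\"older lifts, whatever the dimensions. H\"older openness alone does not guarantee a continuous lift. After a generic linear perturbation of a closed definable mapping, the lifting property around any point is equivalent to topological openness near that point, and also to the triviality of the kernel of the regular coderivative at the nearby isolated solutions. For such mappings this answers the nondirectional case of a question of Dinh and Pham.
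\end{abstract}

\maketitle

\section{Introduction}

We study whether a solution of an inclusion $y\in F(x)$ can be {\em followed continuously} as $y$ moves, near points where $F$ is not metrically regular. For the regular theory we refer to \cite{Ioffe2017, Mordukhovich2018}.

Let $F\colon\R^n\rightrightarrows\R^m$ have closed graph and let $\bar y\in F(\bar x)$. By results of Penot \cite{Penot} and Mordukhovich \cite{Mordukhovich1993}, each of the following properties implies the other two:
\begin{enumerate}[{\rm (i)}]
\item linear openness of $F$ around $(\bar x,\bar y)$;
\item metric regularity of $F$ around $(\bar x,\bar y)$;
\item triviality of the kernel of the limiting coderivative at $(\bar x,\bar y)$.
\end{enumerate}
When they hold, small corrections can be concatenated, so every short Lipschitz path of right-hand sides is accompanied by a Lipschitz path of solutions.

Borwein and Zhuang \cite{BZ} extended the equivalence of (i) and (ii) to nonlinear rates. Dinh and Pham \cite{DP} obtained the directional version and asked for a necessary and sufficient coderivative condition for (directional) nonlinear openness; see \cite{Cuong, DTT, NTT} for related work. At a nonlinear rate the concatenation argument is lost as well. At rate $2$, for example, $k$ steps of length $1/k$ only give a bound of order $\sqrt k$ on the displacement. The obstruction is real: a semialgebraic mapping may be open at rate $2$ and admit no continuous lift of some $C^\infty$ path (Example~\ref{Ex1}).

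The known lifting theorems require special structure. Light open mappings of compacta lift paths \cite{Floyd}. Curves can be lifted from orbit spaces of suitable group representations \cite{PR}. For smooth equations, the index condition of Agrachev and Sarychev \cite{AS} gives openness, and Arutyunov \cite{Arutyunov2006} constructed continuous implicit functions under second-order regularity. For definable sweeping processes, where the parameter is time itself, Daniilidis and Drusvyatskiy \cite{DD} bounded the lengths of trajectories.

As for openness itself, Lee and Pham \cite{LP} showed that closed semialgebraic open mappings are H\"older regular, with an exponent depending on the mapping. A Jacobian criterion for continuous definable mappings from $\R^n$ to $\R^n$ is given in \cite{DP2021}.

Here $F$ is an arbitrary closed mapping definable in an o-minimal structure. Its graph may be singular, and its solution sets may be disconnected and of any dimension. We obtain the following results.
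\begin{enumerate}[{\rm (i)}]
\item Under a second-order condition on the coderivative, $F$ is open at rate $2$ {\em along all continuous paths}. The lifts obey a H\"older estimate with any exponent $\alpha<1/4$. The condition is necessary and sufficient for this property to persist under small quadratic perturbations (Theorem~\ref{Thm1}).
\item For a generic linear perturbation of $F$, and at {\em every} point of its graph, topological openness nearby already implies this lifting property. Both are characterized by a first-order condition: the regular coderivative has trivial kernel at the nearby {\em isolated} solutions (Theorem~\ref{Thm2}).
\end{enumerate}

The main idea is to confine the solution in nested tubes whose walls carry no local minima on the solution sets. Such walls exist because a fast-moving family of local minima would produce a $C^2$-small perturbation of $F$ under which a solution disappears.

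The rate $2$ is optimal. The H\"older exponent cannot exceed $1/2$, and we do not know whether the threshold $1/4$ can be raised. We treat only full sets of directions, that is, $L=\mathbb S^{n-1}$ and $M=\mathbb S^{m-1}$ in the notation of \cite{DP}.

Section~\ref{Prelim} collects the definitions and the facts from o-minimal geometry that we use. Section~\ref{Main} contains the theorems, their proofs and the examples.

\section{Preliminaries}\label{Prelim}

Open and closed Euclidean balls are written $\B(x,r)$ and $\BB(x,r)$. Linear and bilinear mappings carry the operator norm. Points of $\R^n\times\R^m$ are written $z=(x,y)$, and the two components of a vector $w$ in this space are $w_x$ and $w_y$. The Hessian form of $\psi$ at $z$ is $w\mapsto\nabla^2\psi(z)[w]$. For $A\in\R^{m\times n}$ we put
$$\Gamma_A:=\{(u,Au)\ :\ u\in\R^n\}.$$
A set-valued mapping is {\em closed} if its graph is closed.

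\subsection{Openness and path lifting}

Let $F\colon\R^n\rightrightarrows\R^m$ and $\bar z=(\bar x,\bar y)\in\gph F$. The mapping $F$ is {\em open at} $\bar z$ if $F(U)$ is a neighborhood of $\bar y$ for every neighborhood $U$ of $\bar x$.

Let $\phi$ be continuous and strictly increasing on $[0,+\infty)$, with $\phi(0)=0$. Then $F$ is {\em $\phi$-open around} $\bar z$ if $\B(y,\phi(t))\subset F(\B(x,t))$ for all small $t>0$, uniformly in $(x,y)\in\gph F$ near $\bar z$. When $\phi(t)=ct^k$ we speak of openness {\em at rate} $k$.

\begin{definition}\label{DefLift}
We say that $F$ {\em lifts paths at rate $2$ with exponent $\alpha>0$ around} $\bar z$ if there are $c,\rho>0$ with the following property. Let $t\in(0,\rho)$ and $(x_0,y_0)\in\gph F\cap\B(\bar z,\rho)$, and let $y\colon[0,1]\to\B(y_0,ct^2)$ be continuous with $y(0)=y_0$. Then there is $x\colon[0,1]\to\B(x_0,t)$ such that $x(0)=x_0$, $y(s)\in F(x(s))$ for all $s$, and
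\begin{equation}\label{Holder}
\|x(s)-x(s')\|\leqslant\big(\diam y([s,s'])\big)^\alpha\qquad(0\leqslant s\leqslant s'\leqslant1).
\end{equation}
\end{definition}

By \eqref{Holder}, the lift is continuous, and it is $\alpha$-H\"older if $y$ is Lipschitz. Applied to segments, the definition gives openness at rate $2$.

\subsection{Coderivatives and a second-order condition}

The {\em regular coderivative} of $F$ at $z=(x,y)\in\gph F$ is defined by declaring that $x^*\in\widehat D^*F(z)(y^*)$ if
$$\langle x^*,x'-x\rangle-\langle y^*,y'-y\rangle\leqslant o(\|z'-z\|)\quad\text{as }z'=(x',y')\to z\text{ in }\gph F.$$
Suppose that a $C^2$ function $\psi$, restricted to $\gph F$, has a local minimum at $z$, and write $\nabla\psi(z)=(-x^*,y^*)$. Then $x^*\in\widehat D^*F(z)(y^*)$, and we call $\psi$ a {\em test function} for $(z,x^*,y^*)$. As in the theory of viscosity solutions \cite{CIL}, test functions supply second-order information.

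\begin{definition}\label{DefSOC}
The mapping $F$ satisfies the {\em second-order condition} on an open set $\Omega$ with constant $\kappa>0$ if the following holds. Whenever $\psi$ is a test function for $(z,x^*,y^*)$ and $A\in\R^{m\times n}$, with
$$z\in\Omega,\qquad\|y^*\|=1,\qquad A^Ty^*=x^*,\qquad\|A\|\leqslant\kappa,$$
there is a unit vector $u\in\R^n$ such that $\nabla^2\psi(z)[(u,Au)]\geqslant\kappa$. The condition holds {\em around} $\bar z$ if it holds for some $\Omega\ni\bar z$ and some $\kappa>0$.
\end{definition}

\begin{remark}\label{Rem}
(i) If $F$ is linearly open around $\bar z$, then $\|x^*\|$ is bounded away from zero. For small $\kappa$ no such $A$ exists, so the condition holds.

(ii) Let $f$ be a $C^2$ mapping whose derivative at $\bar x$ has rank $m-k$. The index condition of \cite{AS} asks that, for each nonzero $y^*\perp\operatorname{Im}Df(\bar x)$, the form $\langle y^*,D^2f(\bar x)\rangle$ have at least $k$ negative squares on $\ker Df(\bar x)$. It implies the second-order condition around $(\bar x,f(\bar x))$.

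Indeed, a violation of the latter gives $(Df(x)-A)^Ty^*=0$ and $\langle y^*,D^2f(x)(u,u)\rangle\geqslant-\kappa\|u\|^2$ on $\ker(Df(x)-A)$. This kernel has dimension at least $n-m+1$. Letting $\kappa\to0$ and $x\to\bar x$, we obtain a form that is nonnegative on a subspace of codimension at most $k-1$ in $\ker Df(\bar x)$.
\end{remark}

\subsection{Definable sets}

We fix an o-minimal structure on the real field, for instance the semialgebraic sets. We use the following standard facts; see \cite{Coste, Dries}, and also \cite{DaPa} for (D3).
\begin{enumerate}[{\rm (D1)}]
\item A definable family of nonempty sets has a definable selection.
\item A definable set has a finite partition into definable $C^2$ submanifolds, called {\em strata}. A definable mapping on an open set is $C^2$ on a dense open subset. A definable set with empty interior is nowhere dense.
\item If $Z\subset\R^k\times\R^N$ is definable, with sections $Z_a\subset\R^N$, then $(\overline Z)_a=\overline{Z_a}$ for all $a$ in a definable dense open subset of $\R^k$.
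\end{enumerate}
The next estimate is familiar from Yomdin--Gromov parametrizations.

\begin{lemma}\label{Deriv}
Let $I$ be a compact interval of positive length, and consider a definable family of curves $\gamma\colon I\to[-1,1]^N$. There is $C$ such that each curve of the family is $C^2$ and satisfies $\|\gamma'\|,\|\gamma''\|\leqslant C$ on some nonempty open subinterval of $I$.
\end{lemma}

\begin{proof}
By cell decomposition with parameters, a uniformly bounded number of points cut $I$ into intervals on which every coordinate $\gamma_i$ is $C^2$, with $\gamma_i'$ and $\gamma_i''$ monotone. Take the longest one. In each of its outer thirds, first and second difference quotients provide a point where $\gamma_i'$ is uniformly bounded and a point where $\gamma_i''$ is uniformly bounded. By monotonicity these bounds hold on the middle third.
\end{proof}

\subsection{Second fundamental forms}

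Let $S$ be a $C^2$ submanifold, $z\in S$ and $p\perp T_zS$. We denote by $W_{z,p}$ the symmetric operator on $T_zS$ that represents the Hessian at $z$ of $\langle p,\cdot\rangle|_S$. If $z(\sigma)\in S$ and $p(\sigma)\perp T_{z(\sigma)}S$ are $C^1$ curves, the Weingarten formula reads
\begin{equation}\label{Wein}
\langle p',w\rangle=-\langle W_{z,p}w,z'\rangle\qquad(w\in T_zS).
\end{equation}

\section{Main results}\label{Main}

\subsection{Openness and path lifting}

The substance of our first theorem is the implication (i) $\Rightarrow$ (ii). The other implications are elementary.

\begin{theorem}\label{Thm1}
Let $F\colon\R^n\rightrightarrows\R^m$ be closed and definable, and let $\bar z\in\gph F$. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $F$ satisfies the second-order condition around $\bar z$.
\item There is a neighborhood $U$ of $\bar z$ with the following property. If $g\colon\R^n\to\R^m$ is polynomial of degree at most $2$ with sufficiently small coefficients, in particular if $g=0$, then $F+g$ lifts paths at rate $2$ with every exponent $\alpha\in(0,\frac14)$ around each point of $U\cap\gph(F+g)$.
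\item There is a neighborhood $U$ of $\bar z$ such that, for all such $g$, the mapping $F+g$ is open at each point of $U\cap\gph(F+g)$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. In all of them, $F$ is closed, definable, and satisfies the second-order condition on $\Omega$ with constant $\kappa$. The first is a penalty argument of the kind used for index conditions in \cite{Arutyunov2000}.

\begin{lemma}\label{Persist}
Let $(x_0,y_0)\in\Omega\cap\gph F$. Let $g(x,\sigma)\in\R^m$ be $C^2$ near $(x_0,0)\in\R^n\times\R^k$, with
$$g(x_0,0)=y_0,\qquad\|D_xg(x_0,0)\|<\kappa/2,\qquad\|D_x^2g(x_0,0)\|<\kappa/2.$$
Then for small $\sigma$ there are points $x_\sigma$ such that $g(x_\sigma,\sigma)\in F(x_\sigma)$ and $x_\sigma\to x_0$ as $\sigma\to0$. In particular, $F$ is open at $(x_0,y_0)$.
\end{lemma}

\begin{proof}
Let $z=(x,y)$ minimize
$$\psi(x,y):=\|y-g(x,\sigma)\|+\tfrac\kappa4\|x-x_0\|^2$$
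on a fixed small compact neighborhood of $(x_0,y_0)$ in $\gph F$. The minimum is at most $\|y_0-g(x_0,\sigma)\|$, so $z\to(x_0,y_0)$ as $\sigma\to0$.

Suppose that $\sigma$ is small and $y\ne g(x,\sigma)$. Then $\psi$ is a test function for $(z,A^Ty^*,y^*)$, where
$$y^*:=\frac{y-g(x,\sigma)}{\|y-g(x,\sigma)\|},\qquad A:=D_xg(x,\sigma)-\tfrac\kappa2\,y^*(x-x_0)^T,$$
and $\|A\|\leqslant\kappa$. The vector $(A-D_xg)u$ is parallel to $y^*$, so the Hessian of the norm vanishes on it. For every unit vector $u$ we therefore have
$$\nabla^2\psi(z)[(u,Au)]=-\langle y^*,D_x^2g(x,\sigma)(u,u)\rangle+\kappa/2<\kappa,$$
a contradiction. For the last assertion take $g(x,\sigma)=y_0+\sigma$.
\end{proof}

A solution confined to a set $\{q\leqslant0\}$ can only be lost at a local minimum of $q$ on a solution set. We need a robust form of this notion.

Let $q$ be a polynomial, $Y\subset\R^m$ and $\mu,r>0$. Call $x$ a {\em $(\mu,r)$-trap of $q$ over $Y$} if there are $y\in Y\cap F(x)$, $a\in\R$ and $b\in\R^n$, with $|a|\leqslant\mu r^2$ and $\|b\|\leqslant\mu r$, such that
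\begin{equation}\label{Trap}
x'\mapsto q(x')+a+\langle b,x'-x\rangle+\mu\|x'-x\|^2
\end{equation}
vanishes at $x$ and is nonnegative on $F^{-1}(y)$ near $x$. A trap remains a trap when $\mu$, $r$ or $Y$ is enlarged. For $K>0$, the $(\mu,r)$-traps of $q/K$ are the $(K\mu,r)$-traps of $q$.

Fix $\epsilon\in(0,1]$ and an even integer $d\geqslant32/\epsilon^2$. A polynomial $q$ is {\em normalized on} $\BB(\xi,r)$ if its degree is at most $d$ and $\|\nabla q\|\leqslant1$, $\|\nabla^2q\|\leqslant1/r$ on this ball. Put
$$P_{\xi,r}(x):=3r\big(2\|x-\xi\|/r\big)^d.$$

\begin{lemma}\label{Gap}
There is $c_0\in(0,1)$, depending only on $F$, $\kappa$ and $d$, with the following property. Let $0<\beta\leqslant r\leqslant1$, and let $B=\BB(\xi,r)$ and $Y=\BB(y_0,c_0\beta^2)$ satisfy $B\times Y\subset\Omega$. Let $q$ be normalized on $B$ and put $P=P_{\xi,r}$. Then for some $\lambda\in[1,2]$ the set $\{x\in B:P(x)\geqslant\beta\}$ contains no $(c_0\beta/r^2,r)$-trap of $q+\lambda P$ over $Y$.
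\end{lemma}

\begin{proof}
Put $\mu=c_0\beta/r^2$ and suppose that such a trap exists for every $\lambda$. By (D1) we can choose a trap $x(\lambda)$, the corresponding $y(\lambda)$, $a(\lambda)$, $b(\lambda)$, and the radius $\varrho(\lambda)>0$ of a ball about $x(\lambda)$ in which \eqref{Trap} is nonnegative on $F^{-1}(y(\lambda))$. We make this choice definably in $\lambda$ and in all the parameters $(c_0,\beta,r,\xi,y_0,q)$. Below, $C$ denotes constants that depend only on $F$ and $d$.

Apply Lemma~\ref{Deriv} to the curves
$$\lambda\mapsto\Big(\frac{x(\lambda)-\xi}{r},\ \frac{y(\lambda)-y_0}{c_0\beta^2},\ \frac{a(\lambda)}{\mu r^2},\ \frac{b(\lambda)}{\mu r}\Big).$$
On some open interval, their first two derivatives are bounded by $C$. Choose in this interval a point $\lambda_0$ at which $\varrho$ is continuous, and define
$$\Phi(x,\lambda):=q(x)+\lambda P(x)+a(\lambda)+\langle b(\lambda),x-x(\lambda)\rangle+\mu\|x-x(\lambda)\|^2.$$
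For all $(x,\lambda)$ near $(x(\lambda_0),\lambda_0)$,
\begin{equation}\label{Side}
y(\lambda)\in F(x)\quad\Longrightarrow\quad\Phi(x,\lambda)\geqslant0.
\end{equation}

At $(x(\lambda_0),\lambda_0)$ we have $\Phi=0$ and, if $c_0$ is small,
$$\Phi_\lambda\geqslant\beta-C\mu r^2\geqslant\beta/2,$$
$$|\Phi_{\lambda\lambda}|\leqslant C\beta,\qquad\|\Phi_x\|+\|\Phi_{x\lambda}\|\leqslant C,\qquad\|\Phi_{xx}\|\leqslant C/r\leqslant C/\beta.$$
The implicit function theorem gives a $C^2$ function $\tau$ near $x(\lambda_0)$ such that $\Phi(x,\tau(x))=0$ and $\tau(x(\lambda_0))=\lambda_0$. Differentiating twice, we get $\|\nabla\tau\|\leqslant C/\beta$ and $\|\nabla^2\tau\|\leqslant C/\beta^2$ at $x(\lambda_0)$.

Now consider
$$g(x,\sigma):=y(\tau(x)-\sigma).$$
Since $\|y'\|,\|y''\|\leqslant Cc_0\beta^2$, both $\|D_xg\|$ and $\|D_x^2g\|$ are at most $Cc_0$ at $(x(\lambda_0),0)$. If $Cc_0<\kappa/2$, Lemma~\ref{Persist} provides points $x_\sigma\to x(\lambda_0)$ with $y(\tau(x_\sigma)-\sigma)\in F(x_\sigma)$. For small $\sigma>0$,
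$$\Phi(x_\sigma,\tau(x_\sigma)-\sigma)<\Phi(x_\sigma,\tau(x_\sigma))=0,$$
which contradicts \eqref{Side}.
\end{proof}

A {\em tube of size $r$ over $Y$ with center $\xi$} is a set
$$T=\{x\in\BB(\xi,r)\ :\ q(x)\leqslant0\},$$
where $\BB(\xi,r)\times\BB(y,r)\subset\Omega$ for all $y\in Y$, and
\begin{enumerate}[{\rm (T1)}]
\item $q$ is normalized on $\BB(\xi,r)$;
\item $q(\xi)\leqslant0$, and $q(x)>0$ whenever $r/2\leqslant\|x-\xi\|\leqslant r$;
\item $\BB(\xi,r)$ contains no $(r^\epsilon,r)$-trap of $q$ over $Y$.
\end{enumerate}
Such a tube is compact, and $\xi\in T\subset\B(\xi,r/2)$.

\begin{lemma}\label{Tubes}
There is $r_*>0$, depending only on $c_0$, $\epsilon$ and $d$, such that the following hold for $0<r<r_*$.
\begin{enumerate}[{\rm (i)}]
\item If $\BB(\xi,r)\times\BB(y_0,2r)\subset\Omega$, there is a tube of size $r$ over $\BB(y_0,c_0r^2/16)$ with center $\xi$.
\item Let $T$ be a tube of size $r$ over $Y$, let $\xi_1\in T$ and put $r_1=r^{1+\epsilon}$. If $\emptyset\ne Y_1\subset Y$ and $\diam Y_1\leqslant r_1^{4+2\epsilon}$, there is a tube $T_1\subset T$ of size $r_1$ over $Y_1$ with center $\xi_1$.
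\item Let $T$ be a tube over a connected set $Y$. If $T$ meets $F^{-1}(y)$ for one $y\in Y$, then it does so for all $y\in Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is $K=K(d)$ such that, if $q_0$ is normalized on $\BB(\xi,r)$, then so is $(q_0+\lambda P_{\xi,r})/K$ for all $\lambda\in[1,2]$.

(i) Apply Lemma~\ref{Gap} to the constant $q_0=-r$, with $\beta=r/4$ and $P=P_{\xi,r}$. For some $\lambda$, the polynomial $q_0+\lambda P$ has no $(c_0/(4r),r)$-trap in the part of the ball where $P\geqslant\beta$. On the remaining part it is less than $-r/2$, so it has no such trap there either. For small $r$ we have $c_0/(4Kr)\geqslant r^\epsilon$, and $(q_0+\lambda P)/K$ defines the required tube.

(ii) Let $q$ define $T$ and put $B_1=\BB(\xi_1,r_1)$. For small $r$, (T2) shows that $B_1$ lies in the ball of $T$. If $q(\xi_1)\geqslant-r_1$, put $q_0=q$. Otherwise $B_1\subset T$, and we let $q_0$ be the constant $-r_1$. In both cases $q_0$ is normalized on $B_1$,
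$$q_0(\xi_1)\leqslant0,\qquad q_0\geqslant-2r_1\text{ on }B_1,\qquad B_1\cap\{q_0\leqslant0\}\subset T,$$
and $B_1$ contains no $(r^\epsilon,r_1)$-trap of $q_0$ over $Y$.

Put
$$P=P_{\xi_1,r_1},\qquad\beta=r_1^2\,r^{\epsilon+\epsilon^2/2},\qquad\mu=c_0\beta/r_1^2=c_0r^{\epsilon+\epsilon^2/2}.$$
For small $r$ we have $c_0\beta^2\geqslant r_1^{4+2\epsilon}\geqslant\diam Y_1$. By Lemma~\ref{Gap}, there is $\lambda\in[1,2]$ such that $q_0+\lambda P$ has no $(\mu,r_1)$-trap over $Y_1$ in $B_1\cap\{P\geqslant\beta\}$.

Consider now $x\in B_1$ with $P(x)<\beta$, and let $\theta=2\|x-\xi_1\|/r_1$. Then $\theta^d<\beta/r_1$, and $r^4\leqslant\beta/r_1\leqslant1$. By the choice of $d$,
$$\frac{\theta^{d-2}}{r_1}\leqslant\frac{\beta}{r_1^2}\Big(\frac\beta{r_1}\Big)^{-2/d}\leqslant r^{\epsilon+\epsilon^2/2-8/d}\leqslant r^{\epsilon+\epsilon^2/4}=:\eta.$$
Hence, with constants $C$ depending only on $d$,
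$$P(x)\leqslant C\eta r_1^2,\qquad\|\nabla P(x)\|\leqslant C\eta r_1,\qquad\|\nabla^2P(x)\|\leqslant C\eta.$$
If $x$ were a $(\mu,r_1)$-trap of $q_0+\lambda P$ over $Y_1$, Taylor's formula for $P$ would make it a $(C\eta,r_1)$-trap of $q_0$. This is impossible, since $C\eta\leqslant r^\epsilon$ for small $r$.

Finally, $\mu/K\geqslant r^{\epsilon+\epsilon^2}=r_1^\epsilon$ for small $r$. Thus $(q_0+\lambda P)/K$ satisfies (T1) and (T3). It satisfies (T2) because $P(\xi_1)=0$ and $P\geqslant3r_1$ outside $\B(\xi_1,r_1/2)$. As $P\geqslant0$, the tube it defines lies in $T$.

(iii) The set $Y\cap F(T)$ is closed in $Y$, because $T$ is compact and $F$ is closed. Let $y\in Y$ and $x\in T\cap F^{-1}(y)$. If $q(x)=0$, then $x$ is not a local minimum of $q$ on $F^{-1}(y)$, by (T3). We may therefore assume that $q(x)<0$, so that $x$ is interior to $T$. By Lemma~\ref{Persist}, $F(T)$ is a neighborhood of $y$. Hence $Y\cap F(T)$ is also open in $Y$.
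\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
(i) $\Rightarrow$ (ii). We first treat $g=0$ at the point $\bar z$. Given $\alpha\in(0,\frac14)$, choose $\epsilon\in(0,1]$ so that
$$\alpha_1:=\frac1{(1+\epsilon)(4+2\epsilon)}>\alpha,$$
and put $c=c_0/16$. Let $t$, $(x_0,y_0)$ and $y(\cdot)$ be as in Definition~\ref{DefLift}, with $\rho$ small. Define
$$r_0=t,\qquad r_{j+1}=r_j^{1+\epsilon},\qquad\delta_j=r_j^{4+2\epsilon},$$
so that $r_j=\delta_{j+1}^{\alpha_1}$.

\smallskip
{\em Step 1: subdivision of time.} The only interval of level $0$ is $[0,1]$. For $j\geqslant1$, run through each interval of level $j-1$ from left to right, and cut whenever the image under $y$ of the current piece reaches diameter $\delta_j/2$. By uniform continuity there are finitely many cuts. Attach the remainder to the preceding piece, if there is one. This defines the closed intervals of level $j$.

Each such interval $I$ satisfies $\diam y(I)\leqslant\delta_j$. By induction, also $\diam y(I)\geqslant\delta_j/2$ unless $I=[0,1]$. Consequently, if $\diam y([s,s'])<\delta_j/2$, then $[s,s']$ is covered by at most two adjacent intervals of level $j$. Let $E_j$ be the set of endpoints of the intervals of level $j$.

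\smallskip
{\em Step 2: discrete lifts.} Fix $J$. We prove the following claim by downward induction on $j\leqslant J$.

Let $I$ be an interval of level $j$, let $T$ be a tube of size $r_j$ over $y(I)$, and let $\xi\in T\cap F^{-1}(y(\min I))$. Then there is a mapping $x\colon E_J\cap I\to T$ with $x(\min I)=\xi$ and $y(s)\in F(x(s))$, whose oscillation on each subinterval of level $i$ is at most $r_i$, for $j\leqslant i\leqslant J$.

For $j=J$ this follows from Lemma~\ref{Tubes}(iii). For $j<J$, treat the subintervals $I'$ of level $j+1$ from left to right. The value at $\min I'$ has already been chosen and lies in $T$. Lemma~\ref{Tubes}(ii) gives a tube $T'\subset T$ of size $r_{j+1}$ over $y(I')$ centered at this value, and we apply the induction hypothesis to $I'$ and $T'$. All values lie in $T$, whose diameter is at most $r_j$. This proves the claim.

\smallskip
{\em Step 3: passage to the limit.} Let $T_0\subset\B(x_0,t)$ be the tube given by Lemma~\ref{Tubes}(i). Apply the claim with $j=0$ and $\xi=x_0$, and let $J\to\infty$. A diagonal argument gives $x\colon\bigcup_JE_J\to T_0$ with $x(0)=x_0$ and $y(s)\in F(x(s))$, such that
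\begin{equation}\label{Osc}
\diam y([s,s'])<\delta_j/2\quad\Longrightarrow\quad\|x(s)-x(s')\|\leqslant2r_j.
\end{equation}
For arbitrary $s\in[0,1]$, let $s_J$ be the largest point of $E_J$ not exceeding $s$. Then $\diam y([s_J,s])\leqslant\delta_J$ for $J\geqslant1$, so $x(s_J)$ is a Cauchy sequence and $y(s_J)\to y(s)$. Put $x(s)=\lim x(s_J)\in T_0$. Since $F$ is closed, $y(s)\in F(x(s))$, and \eqref{Osc} extends to all $s\leqslant s'$.

Let $\omega=\diam y([s,s'])$. If $\omega=0$, then $x(s)=x(s')$. Otherwise take the least $j\geqslant0$ with $\omega\geqslant\delta_{j+1}/2$. Using \eqref{Osc} if $j\geqslant1$, and $\diam T_0\leqslant r_0$ if $j=0$, we get
$$\|x(s)-x(s')\|\leqslant2r_j\leqslant2(2\omega)^{\alpha_1}\leqslant\omega^\alpha.$$
The last inequality holds because $\omega\leqslant2c\rho^2$ and $\rho$ is small. This proves \eqref{Holder}.

\smallskip
{\em Step 4: perturbations.} Let $U$ be a bounded open neighborhood of $\bar z$ with $\overline U\subset\Omega$. Let $\psi$ be a test function for $F+g$ at $z=(x,y)\in U$, with gradient $(-A^Ty^*,y^*)$. Then $\widetilde\psi(x',y'):=\psi(x',y'+g(x'))$ is a test function for $F$ at $\widetilde z=(x,y-g(x))$. Its gradient is $(-\widetilde A^Ty^*,y^*)$, where $\widetilde A=A-Dg(x)$, and
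$$\nabla^2\widetilde\psi(\widetilde z)[(u,\widetilde Au)]=\nabla^2\psi(z)[(u,Au)]+\langle y^*,D^2g(u,u)\rangle.$$
For small $g$, the closed definable mapping $F+g$ therefore satisfies the second-order condition on $U$ with constant $\kappa/2$. Steps 1--3 apply to it at each point of its graph in $U$.

\medskip
(ii) $\Rightarrow$ (iii). Lift segments.

\medskip
(iii) $\Rightarrow$ (i). Suppose that the condition fails on $\B(\bar z,\kappa)$ with a small constant $\kappa$, and let $z=(x,y)$, $\psi$, $y^*$, $A$ witness the failure. Put
$$g(x'):=-A(x'-x)+\kappa\|x'-x\|^2y^*.$$
The coefficients of $g$ are $O(\kappa)$. By Taylor's formula, $\psi(x',y-g(x'))\leqslant\psi(z)$ for $x'$ near $x$. Near $z$ the function $\psi$ strictly decreases in the direction $(0,-y^*)$. Hence $y-sy^*\notin F(x')+g(x')$ for all $x'$ near $x$ and all small $s>0$. Thus $F+g$ is not open at $z$, contrary to (iii).
\end{proof}

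The parameter need not enter additively.

\begin{corollary}
Let $F$ be closed and definable, let $f\colon\R^n\times\R^k\to\R^m$ be definable and $C^2$, and let $0\in f(\bar x,\bar w)+F(\bar x)$. If $F_0:=f(\cdot,\bar w)+F$ satisfies the second-order condition around $(\bar x,0)$, then
$$H(x):=\{w\in\R^k\ :\ 0\in f(x,w)+F(x)\}$$
lifts paths at rate $2$ with every exponent $\alpha\in(0,\frac14)$ around $(\bar x,\bar w)$.
\end{corollary}

\begin{proof}
The mapping $H$ is closed and definable. The relation $w+\sigma\in(H+g)(x)$ means that
$$f(x,\bar w)-f(x,w+\sigma-g(x))\in F_0(x).$$
For $(x,w)$ near $(\bar x,\bar w)$ and small $g$ and $\sigma$, the left side and its first two $x$-derivatives are small. By Lemma~\ref{Persist} applied to $F_0$, the mapping $H$ satisfies Theorem~\ref{Thm1}(iii).
\end{proof}

\subsection{Openness and coderivatives}

For $A\in\R^{m\times n}$ write $F_A(x):=F(x)-Ax$. In the next theorem only the matrix is generic; the reference point is arbitrary. For generic linear perturbations of smooth mappings see \cite{Ichiki, Mather}.

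\begin{theorem}\label{Thm2}
Let $F\colon\R^n\rightrightarrows\R^m$ be closed and definable. There is a definable dense open set $\mathcal A\subset\R^{m\times n}$ such that, for every $A\in\mathcal A$ and every $\bar z\in\gph F_A$, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $F_A$ is open at every point of its graph near $\bar z$.
\item $F_A$ is $\phi$-open around $\bar z$ for some $\phi$.
\item $F_A$ lifts paths at rate $2$ with every exponent $\alpha\in(0,\frac14)$ around $\bar z$.
\item $F_A$ satisfies the second-order condition around $\bar z$.
\item For every $(x,y)\in\gph F_A$ near $\bar z$ such that $x$ is isolated in $F_A^{-1}(y)$,
$$0\in\widehat D^*F_A(x,y)(y^*)\quad\Longrightarrow\quad y^*=0.$$
\end{enumerate}
\end{theorem}

Fix a partition of $G:=\gph F$ into strata, and put $N=n+m$. A triple $(z,p,w)$ is {\em degenerate} if, for some stratum $S$, it is the limit of triples $(z_k,p_k,w_k)$ with
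$$z_k\in S,\qquad p_k\perp T_{z_k}S,\qquad w_k\in T_{z_k}S,\qquad W_{z_k,p_k}w_k\to0.$$
The limit $z$ need not lie in $S$. The following lemma is in the spirit of the Sard theorems for asymptotic critical values \cite{Ioffe2007}.

\begin{lemma}\label{Sard}
For all $A$ in a definable dense open set, there is no degenerate triple $(z,p,w)$ with $0\ne w\in\Gamma_A$ and $0\ne p\perp\Gamma_A$.
\end{lemma}

\begin{proof}
Otherwise, by (D1) and (D2), such triples can be chosen as definable $C^1$ functions of $A$ on an open set, all for the same stratum $S$. Write $p=(-A^Ty^*,y^*)$ and $w=(u,Au)$, where $y^*\ne0$ and $u\ne0$. Fix $A_0$ in this open set and restrict to the line
$$A(\sigma)=A_0+\sigma\,y^*(A_0)\,u(A_0)^T.$$
Along it $\langle p',w\rangle=-\langle y^*,A'u\rangle$, which is nonzero at $\sigma=0$. Hence $|\langle p',w\rangle|$ has a positive lower bound on a compact interval $I$ about $0$.

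For $\sigma\in I$ and $t\in(0,1)$ choose definably $z_t(\sigma)\in S$, a normal vector $p_t(\sigma)$ and a tangent vector $w_t(\sigma)$, within distance $t$ of $z(\sigma)$, $p(\sigma)$ and $w(\sigma)$ respectively, such that $\|W_{z_t,p_t}w_t\|\leqslant t$. Apply Lemma~\ref{Deriv} to the curves $(z_t-z,p_t-p)/t$. For each $t$ there is a point of $I$ near which $z_t$ and $p_t$ are $C^1$ and $\|z_t'-z'\|+\|p_t'-p'\|\leqslant Ct$. At that point \eqref{Wein} gives
$$\langle p',w\rangle=\langle p_t',w_t\rangle+O(t)=-\langle W_{z_t,p_t}w_t,z_t'\rangle+O(t)=O(t).$$
For small $t$ this contradicts the lower bound.
\end{proof}

The next lemma is a variant of the generic existence of active manifolds, due to Drusvyatskiy, Ioffe and Lewis \cite{DIL}. We include a proof because the manifold must be one of our fixed strata.

\begin{lemma}\label{Active}
Let $\psi$ be a polynomial of degree at most $2$ whose restriction to $G$ has a strict local minimum at $z_1$. Arbitrarily near $(z_1,\nabla\psi(z_1))$ there is a pair $(z,p)$, with $z$ in a stratum $S$ and $p\perp T_zS$, such that:
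\begin{enumerate}[{\rm (i)}]
\item $\langle W_{z,p}w,w\rangle+\nabla^2\psi[w]\geqslant0$ for all $w\in T_zS$.
\item If $\Gamma$ is a linear subspace and $W_{z,p}$ is positive definite on $\Gamma\cap T_zS$, then there is $K>0$ such that
$$\langle p,h\rangle+K\dist(h,\Gamma)^2\geqslant\|h\|^2/K$$
for all small $h$ with $z+h\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the intersection of $G$ with a closed ball about $z_1$, so small that $z_1$ is the only minimizer of $\psi$ on $Q$. For $a\in\R^N$ choose definably a minimizer $z(a)$ of $\psi+\langle a,\cdot\rangle$ on $Q$, and put $p(a)=\nabla\psi(z(a))+a$. Then $z(a)\to z_1$ as $a\to0$.

Every small neighborhood of $0$ contains a nonempty open set $O$ on which $z(\cdot)$ is continuous and takes values in a single stratum $S$. The mapping $a\mapsto(z(a),p(a))$ is a continuous injection of $O$ into the normal bundle of $S$, which is an $N$-dimensional manifold. By invariance of domain, its image $V$ is open. Fix $(z,p)\in V$. Assertion (i) is the second-order necessary condition for a minimum on $S$.

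By minimality, there is $C$ such that
\begin{equation}\label{Prox}
\langle p',z''-z'\rangle\geqslant-C\|z''-z'\|^2\qquad\big((z',p')\in V,\ z''\in Q\big).
\end{equation}
Let $z''=z+h\in G$ be near $z$, let $z'$ be a nearest point of $S$ to $z''$, and put $\nu=z''-z'$. Then $\nu\perp T_{z'}S$ and $\|\nu\|\leqslant\|h\|$. If $\nu\ne0$, let $p'$ be the projection of $p$ onto $(T_{z'}S)^\perp$, minus $2\eta\nu/\|\nu\|$. For a fixed small $\eta>0$ and all small $h$, we have $(z',p')\in V$, and \eqref{Prox} yields $\langle p,\nu\rangle\geqslant\eta\|\nu\|$. If $\Pi$ denotes the projection onto $T_zS$, it follows that
\begin{equation}\label{Sharp}
\langle p,h\rangle\geqslant\eta\|\nu\|+\tfrac12\langle W_{z,p}\Pi(h-\nu),\Pi(h-\nu)\rangle+o(\|h\|^2).
\end{equation}

If the conclusion of (ii) fails, there are nonzero $h_k\to0$ with $z+h_k\in G$ and
$$\langle p,h_k\rangle+k\dist(h_k,\Gamma)^2<\|h_k\|^2/k.$$
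By \eqref{Sharp}, $\eta\|\nu_k\|+k\dist(h_k,\Gamma)^2=O(\|h_k\|^2)$. A cluster point $w$ of $h_k/\|h_k\|$ therefore lies in $\Gamma\cap T_zS$. Using \eqref{Sharp} again, we get $\langle W_{z,p}w,w\rangle\leqslant0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
Call $(x,y)\in\gph F_A$ a {\em fold} of $F_A$ if there are $y^*\ne0$ and $K>0$ such that
$$\langle y^*,y'-y\rangle+K\|y'-y\|^2\geqslant\|x'-x\|^2/K$$
for all $(x',y')\in\gph F_A$ near $(x,y)$. At a fold, $x$ is isolated in $F_A^{-1}(y)$ and $0\in\widehat D^*F_A(x,y)(y^*)$. Moreover $F_A$ is not open there, since the values $y-sy^*$ with small $s>0$ are not attained near $x$.

Let $Z$ be the definable set of pairs $(A,z)$ such that $z$ is a fold of $F_A$. Let $\mathcal A$ be the intersection of the dense open sets given by (D3) for $Z$ and by Lemma~\ref{Sard}.

Fix $A\in\mathcal A$. The linear isomorphism $(x,y)\mapsto(x,y-Ax)$ carries $G$ to $\gph F_A$ and $\Gamma_A$ to $\Gamma_0$. It preserves degenerate triples, when normals are transformed by the inverse transpose. We may thus assume that $A=0$.

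The implication (iv) $\Rightarrow$ (iii) follows from Theorem~\ref{Thm1}, and (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) is clear.

\medskip
(i) $\Rightarrow$ (iv) and (v) $\Rightarrow$ (iv). Suppose that (iv) fails. We will construct folds of $F_{A'}$ that tend to $\bar z$, for matrices $A'$ tending to $0$. By (D3), $\bar z$ is then a limit of folds of $F$ itself, so both (i) and (v) fail.

By Lemma~\ref{Sard} and compactness, there is $\delta\in(0,1)$ with the following property. If $z\in\B(\bar z,\delta)$ lies in a stratum $S$, and $p\perp T_zS$ satisfies $\frac12\leqslant\|p\|\leqslant2$ and $\|p_x\|\leqslant\delta$, then
\begin{equation}\label{Nondeg}
w\in T_zS,\quad\|w_y\|\leqslant\delta\|w\|\quad\Longrightarrow\quad\|W_{z,p}w\|\geqslant\delta\|w\|.
\end{equation}

Let $\kappa>0$ be small compared with $\delta$. Since (iv) fails, there are $z_1\in\B(\bar z,\kappa)$, a test function $\psi$ at $z_1$ with $\|\nabla_y\psi(z_1)\|=1$, and a matrix $A_1$ with $\|A_1\|\leqslant\kappa$, such that $\nabla\psi(z_1)\perp\Gamma_{A_1}$ and
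\begin{equation}\label{Flat}
\nabla^2\psi(z_1)[w]<\kappa\|w\|^2\qquad(0\ne w\in\Gamma_{A_1}).
\end{equation}
Replace $\psi$ by its second-order Taylor polynomial plus a small positive multiple of $\|\cdot-z_1\|^2$. This makes the minimum strict and preserves \eqref{Flat}.

Take $(z,p)$ from Lemma~\ref{Active}, sufficiently close to $(z_1,\nabla\psi(z_1))$, and put
$$A_2:=A_1-p_y(p_x+A_1^Tp_y)^T/\|p_y\|^2.$$
Then $p\perp\Gamma_{A_2}$, $\|A_2\|\leqslant2\kappa$, and \eqref{Flat} still holds on $\Gamma_{A_2}$. Write $E=T_zS$ and $W=W_{z,p}$. Lemma~\ref{Active}(i) gives
$$\langle Ww,w\rangle\geqslant-\kappa\|w\|^2\qquad(w\in E\cap\Gamma_{A_2}).$$

We now tilt $\Gamma_{A_2}$ to make this form positive. Let $w\in E\cap\Gamma_{A_2}$ be a unit vector, so that $\|w_y\|\leqslant2\kappa\leqslant\delta/4$. Write $w=w'+w''$, where $w'$ is the spectral component for the eigenvalues of $W$ in $(-\delta,\delta)$. If $\|w''\|<\delta/4$, then $\|w'\|\geqslant\frac12$ and $\|w'_y\|\leqslant\delta\|w'\|$, contrary to \eqref{Nondeg}. Therefore
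$$\langle|W|w,w\rangle\geqslant\delta\|w''\|^2\geqslant\delta^3/16.$$
Let $R$ be the symmetric operator equal to $\mathrm{Id}+\sqrt\kappa\,\operatorname{sign}W$ on $E$ and to the identity on $E^\perp$. For small $\kappa$,
\begin{align*}
\langle WRw,Rw\rangle&=(1+\kappa)\langle Ww,w\rangle+2\sqrt\kappa\,\langle|W|w,w\rangle\\
&\geqslant-2\kappa+\sqrt\kappa\,\delta^3/8>0.
\end{align*}
We have $R\Gamma_{A_2}=\Gamma_{A'}$ with $\|A'\|=O(\sqrt\kappa)$. Since $RE=E$, the operator $W$ is positive definite on $E\cap\Gamma_{A'}$. Since $Rp=p$, also $p\perp\Gamma_{A'}$. Thus, for all $h$,
$$\langle p,h\rangle=\langle p_y,h_y-A'h_x\rangle,\qquad\dist(h,\Gamma_{A'})\leqslant\|h_y-A'h_x\|.$$
Writing $z=(x,y)$, we conclude from Lemma~\ref{Active}(ii) that $(x,y-A'x)$ is a fold of $F_{A'}$. It remains to let $\kappa\to0$.

\medskip
(iv) $\Rightarrow$ (v). Let the condition hold on $\Omega$ with constant $\kappa$, and suppose that the implication in (v) fails at a point of $\Omega$. Translate this point to the origin. Then $0$ is isolated in $F^{-1}(0)$, and $0\in\widehat D^*F(0,0)(-v)$ for a unit vector $v$.

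By Lemma~\ref{Persist} there are $s_k\downarrow0$ and $x_k\to0$ with $s_kv\in F(x_k)$. The coderivative relation gives $s_k=o(\|x_k\|)$. We may assume that $x_k/\|x_k\|$ converges to some $e$. For small $r>0$ consider the compact set
$$Q:=\{(x,s)\ :\ \|x\|\leqslant r,\ 0\leqslant s\leqslant r,\ sv\in F(x)\}.$$
The origin is its only point with $s=0$. Hence, for small $\eta\in(0,\kappa/2)$, the function $s-\eta\langle e,x\rangle$ is positive on the part of $Q$ where $\|x\|=r$ or $s=r$. It is negative at $(x_k,s_k)$ for large $k$. Its minimum on $Q$ is therefore attained at a point $(\hat x,\hat s)$ with $\|\hat x\|<r$ and $0<\hat s<r$.

Apply Lemma~\ref{Persist} at $(\hat x,\hat sv)$ to
$$g(x,\sigma)=\big(\hat s+\eta\langle e,x-\hat x\rangle-\sigma\big)v.$$
For small $\sigma>0$ we obtain a point of $Q$ at which the function is smaller than its minimum, a contradiction.
\end{proof}

\subsection{Examples}

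The first two examples show that the lifting property in Theorem~\ref{Thm1} follows neither from H\"older openness of a definable mapping nor from the second-order condition without definability.

\begin{example}\label{Ex1}
Define a closed semialgebraic mapping $F\colon\R\rightrightarrows\R^2$ by
$$F(x):=\big\{y\ :\ \big|x\|y\|-y_1\big|\geqslant\|y\|^2\big\}.$$
Then $F^{-1}(0)=\R$. For $y\ne0$, the set $F^{-1}(y)$ is the complement of the open interval with center $y_1/\|y\|$ and radius $\|y\|$.

Let $y\in F(x)$ and $\delta=\|y-y'\|\leqslant1$. If $\|y'\|\leqslant2\sqrt\delta$, then $\dist(x,F^{-1}(y'))\leqslant2\sqrt\delta$. Otherwise the two centers differ by at most $2\delta/\|y'\|\leqslant\sqrt\delta$ and the two radii by at most $\delta$, so the same bound holds. Thus $F$ is open at rate $2$ around the origin.

Consider the $C^\infty$ path $y(s)=e^{-1/s}(\cos\frac1s,\sin\frac1s)$, $y(0)=0$. For a continuous lift with $x(0)=0$, the function $x(s)-\cos\frac1s$ would change sign arbitrarily near $0$ without vanishing. So no initial part of this path has such a lift.
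\end{example}

\begin{example}
For $y=\varrho(\cos2\pi\theta,\sin2\pi\theta)$ with $|\varrho-4^{-j}|<4^{-j}/2$ for some $j\geqslant1$, put
$$F^{-1}(y):=\big\{x\in\R\ :\ \dist\big(x,4^{-j}(\theta+\mathbb Z)\big)\leqslant|\varrho-4^{-j}|\big\}.$$
For all other $y\in\R^2$ put $F^{-1}(y):=\R$. Then $F^{-1}$ is $2$-Lipschitz for the Hausdorff distance. Hence $F$ is closed and linearly open, and it satisfies the second-order condition by Remark~\ref{Rem}(i).

Take a continuous path starting at $0$ which, for each $j$, winds $4^j$ times around the circle of radius $4^{-j}$ during the time interval $[4^{-j},2\cdot4^{-j}]$. A continuous lift would move by exactly $1$ on each of these intervals, which is incompatible with continuity at $0$.
\end{example}

\begin{remark}
(i) Every linear perturbation of $x_1^2-x_2^2$ satisfies the second-order condition and has a saddle point, around which it is open at no rate below $2$. So the rate $2$ cannot be improved in either theorem, and no exponent $\alpha>\frac12$ is possible.

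(ii) Path lifting cannot be strengthened to the existence of a continuous local right inverse. The semialgebraic mapping $\zeta\mapsto\zeta^2/|\zeta|$ of the complex plane, extended by $0$, is linearly open and has no such inverse near the origin.

(iii) The exceptional matrices in Theorem~\ref{Thm2} are needed. The function $x\mapsto x^3$ satisfies (i) but not (v) at the origin, and the zero function on $\R$ satisfies (v) but not (i).
\end{remark}

\end{document}
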